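# An exact efficiency bound for boundary and discontinuity points of piecewise analytic densities in ordinary smooth deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a boundary or discontinuity point $\tau$ of a density from a contaminated sample. The error has a known, nonvanishing characteristic function, asymptotic to a nonzero multiple of $t^{-\beta}$ with $\beta>1/2$. On each side of $\tau$ the density is a power series, bounded in a disc of known radius. The two series differ at $\tau$, but their derivatives of orders $1,\dots,l$ agree there. We construct an asymptotically normal estimator with mean squared error $\{V+o(1)\}(\ln n)^{4\beta-2}/n$. The constant $V$ is explicit, and it is positive when the density of the observations is positive at $\tau$. Under a further condition on the error, satisfied by Laplace and gamma laws, we prove a local minimax lower bound with the same constant. This bound holds at every density that lies strictly inside the class and is positive on its nonzero analytic pieces.

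*Key words and phrases:* asymptotic efficiency, boundary points, deconvolution, discontinuity points, Gegenbauer polynomials, Hankel transform, minimax lower bound.

## 1 Introduction

In this paper we ask how accurately a jump of a density can be located when the data carry measurement error. An endpoint of the support at which the density does not vanish is the main example. It arises in frontier estimation, and in boundary correction of the deconvolution kernel estimator of Stefanski and Carroll (1990).

Delaigle and Gijbels (2003) write the density as $r_X+d\,\mathbf 1_{[\tau,\infty)}$ with $r_X$ continuous, and estimate $\tau$ by maximising a kernel diagnostic function. Suppose that the error is ordinary smooth of order $\beta>1/2$, and that $r_X$ has $l$ derivatives at $\tau$ and a few more on each side. With a kernel of order at least $l$ and a nonzero leading bias term, their rate is
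$$n^{-(l+2+\rho)/(2\beta+2l+3+2\rho)},\qquad \rho=\mathbf 1\{l\text{ is odd}\}. \tag{1.1}$$
The rate is thus governed by the number of derivatives that match at $\tau$. This number is often small for densities that are otherwise very smooth. An exponential density has $l=0$, and with Laplace errors (1.1) equals $n^{-2/7}$.

We determine how far (1.1) can be improved when $l$ is fixed and the two pieces are analytic, with known radii. We assume that the characteristic function $\varphi_Z$ of the error has no zeros and that $t^\beta\varphi_Z(t)$ has a nonzero limit. Then $\tau$ can be estimated at the rate
$$v_n=n^{-1/2}(\ln n)^{2\beta-1},$$
with a centred normal limit. If the error density is also regular away from the origin, the limiting variance cannot be reduced, in the local minimax sense, at the inner densities of Definition 2. This variance is positive whenever the density of the observations is positive at $\tau$.

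In this setting $l$ affects only the constant. The logarithmic factor in $v_n$ is the square of the one found by Goldenshluger, Tsybakov and Zeevi (2006), in white noise, for $r_X$ analytic across $\tau$. No finite number of matching derivatives removes the square. The constant also measures how much easier a boundary is than an interior jump.

The proofs use a Hankel transform that inverts the frequency variable. It turns the two analytic pieces into the two halves of one interval, and the information bound into an extremal problem for band-limited functions with a power weight.

The plan is the following. Section 2 defines the class of densities. Section 3 describes the estimator and discusses earlier methods. Section 4 states the asymptotic law and the lower bound, and Section 5 contains the proofs.

## 2 Deconvolution and piecewise analytic densities

We observe $Y_i=X_i+Z_i$, $i=1,\dots,n$. All variables on the right are independent, the $X_i$ have an unknown density $f$, and the $Z_i$ have a known density $f_Z$. The observations have density $f_Y=f*f_Z$. We write $\varphi_g(t)=\int e^{itx}g(x)\,dx$ and $\varphi_Z=\varphi_{f_Z}$.

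Fix an integer $l\ge0$, radii $0<R_+<\infty$ and $0<R_-\le\infty$, and constants $M,d_0>0$. Fix also a compact interval $\mathcal T$ and an open interval $\mathcal U\supset\mathcal T$.

**Definition 1.** *A density $f\le M$ belongs to $\mathcal F$ if there are a point $\tau\in\mathcal T$ and functions $g_\pm$, holomorphic and bounded by $M$ in the discs $|z|<R_\pm$, such that*

*(i) $f(\tau+x)=g_-(x)$ for $-R_-<x<0$, and $f(\tau+x)=g_+(x)$ for $0\le x<R_+$;*

*(ii) $d=g_+(0)-g_-(0)$ satisfies $|d|\ge d_0$, and $g_+^{(j)}(0)=g_-^{(j)}(0)$ for $1\le j\le l$;*

*(iii) $r_X=f-d\,\mathbf 1_{[\tau,\infty)}$ is Lipschitz with constant $M$ on $\mathcal U$.*

Part (iii) identifies $\tau$ as the only jump in $\mathcal U$. Other jumps, such as a second endpoint, may lie further away.

If $R_-=\infty$, then $g_-$ is constant by Liouville's theorem, and hence zero. So $R_-=\infty$ is the case of a left boundary point. Right boundary points are obtained by reflection.

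**Definition 2.** *A density $f\in\mathcal F$ is inner if*

*(i) it still satisfies Definition 1 after $M$ is slightly decreased and $d_0$ and the finite radii are slightly increased;*

*(ii) $\tau$ is interior to $\mathcal T$;*

*(iii) $g_+>0$ on $[0,R_+]$ and, when $R_-<\infty$, $g_->0$ on $[-R_-,0]$.*

For $R_-=\infty$ and suitable constants, examples are the exponential and Pareto densities ($l=0$), the half-normal density ($l\le1$) and the uniform density (any $l$).

## 3 The estimation method

Let $h=(\ln n)^{-2}$, so that $v_n^2=h^{1-2\beta}/n$. The first stage uses the diagnostic function of Delaigle and Gijbels (2003) with bandwidth $h^2$. Let $K$ be an even $C^\infty$ kernel supported on $[-1,1]$, with $K(0)>0$. Put
$$\widehat J(x)=\frac1{nh^2}\sum_{i=1}^nK_Z'\Big(\frac{x-Y_i}{h^2}\Big),\qquad K_Z(u)=\frac1{2\pi}\int e^{-itu}\frac{\varphi_K(t)}{\varphi_Z(t/h^2)}\,dt,$$
and let $\widetilde\tau$ be the smallest maximiser of $|\widehat J|$ on $\mathcal T$.

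The second stage uses a function $\psi(x)=\Psi_h(x/h)$, constructed in Section 5.2. Put
$$\widehat S(x)=\frac1n\sum_{i=1}^n\psi_Z(Y_i-x),\qquad \psi_Z(y)=\frac1{2\pi}\int e^{-ity}\frac{\varphi_\psi(t)}{\varphi_Z(-t)}\,dt .$$
The mean of $\widehat S(x)$ is $S(x)=\int\psi(u-x)f(u)\,du$. Our estimator is
$$\widehat\tau=\operatorname*{argmin}_{|x-\widetilde\tau|\le2h^2}|\widehat S(x)|, \tag{3.1}$$
where we take the smallest minimiser.

The function $\psi$ plays the role of the second derivative of a kernel. It satisfies $\psi(0)=1$, and it is designed so that $S(\tau)=o(n^{-1/2})$ uniformly on $\mathcal F$.

### Other estimation methods

For densities that are Lipschitz away from $\tau$, Neumann (1997) obtained the optimal rate $n^{-2/(2\beta+3)}$ when $\beta>1/2$.

Goldenshluger, Tsybakov and Zeevi (2006) studied the white noise model with $r_X$ smooth across $\tau$. For $r_X$ analytic in a strip, they found the minimax rate $n^{-1/2}(\ln n)^{\beta-1/2}$ at noise level $n^{-1/2}$. The scheme of localising first and then searching for a zero, as in (3.1), is theirs. After their Definition 2 they remark that smoothness imposed separately on the two sides does not improve the Lipschitz rate. Theorem 4.1 shows that the analogous statement fails in density deconvolution. Further minimax and adaptive rates are given by Goldenshluger, Juditsky, Tsybakov and Zeevi (2008a,b).

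One-sided structure is known to help in two related problems. Boysen and Munk (2008) obtain the rate $n^{-1/2}$ for step functions in inverse regression. Batenkov (2015) exploits finite one-sided smoothness to locate jumps from Fourier coefficients. Exact constants over analytic classes without jumps appear, for example, in Golubev and Levit (1996).

## 4 Asymptotic law and lower bound

### 4.1 The efficiency bound

We use the following assumptions on the error.

**Condition A:**

(A1) $\varphi_Z(t)\ne0$ for all $t$, and $t^\beta\varphi_Z(t)\to c_Z$ as $t\to+\infty$, for some $\beta>1/2$ and some complex $c_Z\ne0$;

(A2) $f_Z$ is infinitely differentiable on $\mathbb R\setminus\{0\}$, and for all $j\ge1$ and $\eta>0$ there is a $C$ such that $|f_Z^{(j)}(z)|\le Cf_Z(z)$ for $|z|\ge\eta$.

Let $\alpha=\beta-1/2$. Let $C_j$ be the Gegenbauer polynomials, defined by $(1-2xs+s^2)^{-\alpha}=\sum_jC_j(x)s^j$, and put
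$$G_l(x)=\min_{\gamma\in\mathbb R}\sum_{j=0}^{l+1}\frac{j+\alpha}{\alpha}\big\{C_j(x)+\gamma C_j'(x)\big\}^2. \tag{4.1}$$
This function is continuous and at least 1. For $f\in\mathcal F$ define
$$V(f)=\frac{2\pi f_Y(\tau)}{d^2|c_Z|^2\,\Gamma(\beta-\frac12)\Gamma(\beta+\frac12)\,G_l(x_0)}\left\{\frac1{4\pi^2}\Big(\frac1{R_-}+\frac1{R_+}\Big)\right\}^{2\beta-1}, \tag{4.2}$$
where $x_0=(R_+-R_-)/(R_++R_-)$. For a boundary point, $1/R_-=0$ and $x_0=-1$.

**Theorem 4.1.** *Assume (A1). The functions $\Psi_h$ can be chosen, depending on $\mathcal F$ and $f_Z$, so that*
$$\sup_{f\in\mathcal F}\big|v_n^{-2}\,\mathrm E_f(\widehat\tau-\tau)^2-V(f)\big|\to0$$
*and, for every $f\in\mathcal F$,*
$$\frac{\sqrt n}{(\ln n)^{2\beta-1}}\,(\widehat\tau-\tau)\xrightarrow{\ \mathrm L\ }N\big(0;V(f)\big).$$

For $f_0\in\mathcal F$, let $\mathcal F_\eta(f_0)$ be the set of $f\in\mathcal F$ with
$$\|f-f_0\|_1+|\tau(f)-\tau(f_0)|+|d(f)-d(f_0)|\le\eta .$$
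For $\mathcal G\subset\mathcal F$, put $\mathcal R_n(\mathcal G)=\inf_{T_n}\sup_{f\in\mathcal G}\mathrm E_f(T_n-\tau)^2$, the infimum being over all estimators.

**Theorem 4.2.** *Assume (A1) and (A2), and let $f_0\in\mathcal F$ be inner. Then, for every $\eta>0$,*
$$\liminf_{n\to\infty}v_n^{-2}\,\mathcal R_n\big(\mathcal F_\eta(f_0)\big)\ge V(f_0).$$

**Corollary 4.1.** *Under the conditions of Theorem 4.2, the lower and upper limits in $n$ of $v_n^{-2}\mathcal R_n(\mathcal F_\eta(f_0))$ both tend to $V(f_0)$ as $\eta\to0$. If $\mathcal F$ contains an inner density with $f_Y(\tau)>0$, then $\mathcal R_n(\mathcal F)\asymp(\ln n)^{4\beta-2}/n$.*

### 4.2 Boundary points versus discontinuity points

The factor $G_l$ has a closed form in the main cases.

**Proposition 4.1.** *We have $G_0\equiv1$ and, with $k=\lceil l/2\rceil$,*
$$G_l(0)=\binom{k+\beta-1/2}{k}^2,\qquad G_l(-1)=\frac1{(l+1)^2}\binom{l+2\beta}{l}^2 .$$

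Compare a boundary point with an interior jump having $R_-=R_+$, for the same $R_+$, $d$ and $f_Y(\tau)>0$. If $l=0$, the variance at the interior jump is $2^{2\beta-1}$ times that at the boundary.

At the interior jump, $l$ enters only through $l+\rho=2k$. The parity effect in the exponent of (1.1) thus reappears in the optimal constant. At a boundary, every additional vanishing derivative helps. For Laplace errors ($\beta=2$) the values are as follows.

| $l$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $G_l(0)^{1/2}$, interior jump | 1 | 5/2 | 5/2 | 35/8 |
| $G_l(-1)^{1/2}$, boundary | 1 | 5/2 | 5 | 35/4 |
| variance ratio, interior to boundary | 8 | 8 | 32 | 32 |

For example, let $\varphi_Z(t)=(1+t^2)^{-1}$ and consider a boundary with $l=0$. The optimal mean squared error at an inner density is then asymptotic to
$$\frac{f_Y(\tau)}{12\pi^6d^2R_+^3}\cdot\frac{(\ln n)^6}{n},$$
whereas (1.1) corresponds to the order $n^{-4/7}$.

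### 4.3 Discussion on the conditions

Condition A holds for Laplace errors and for gamma errors of shape $\beta>1/2$. Condition (A2) is used only in the lower bound, where it shows that observations far from $\tau$ carry negligible information.

If $f_Y(\tau)=0$, as for a left boundary with gamma errors, then $V(f)=0$. Theorem 4.1 then says only that the error is $o_{\mathrm P}(v_n)$.

The estimator requires $l$ and the radii to be known. The approximations are in powers of $\ln n$, so we do not claim that (4.2) is accurate in moderate samples. We do not treat $\beta\le1/2$ or supersmooth errors.

## 5 Proofs

Throughout, $q>\beta+2$ is a fixed integer. The positive constants $c,C$ do not depend on $n$ or $h$. Condition (A1) gives
$$c(1+|t|)^{-\beta}\le|\varphi_Z(t)|\le C(1+|t|)^{-\beta}, \tag{5.1}$$
and in particular $f_Z\in L_2$.

### 5.1 Intermediate results

Write $\|F\|^2=\int|F(w)|^2|w|^{2\beta-2}dw$, with inner product $\langle\cdot,\cdot\rangle$. For $\Lambda_+>0$ and $\Lambda_-\ge0$, define the continuous function
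$$\mathcal I(\Lambda_-,\Lambda_+)=\Gamma(\alpha)\Gamma(\alpha+1)\Big(\frac4{\Lambda_-+\Lambda_+}\Big)^{2\alpha}G_l\Big(\frac{\Lambda_--\Lambda_+}{\Lambda_-+\Lambda_+}\Big).$$
Let $\mathcal I_0$ be its value at $\Lambda_\pm=1/(\pi^2R_\pm)$. Then
$$V(f)=\frac{2\pi f_Y(\tau)}{d^2|c_Z|^2\mathcal I_0}. \tag{5.2}$$

The first lemma gives near-solutions of an extremal problem and of its dual. For $l=0$ the problem belongs to the homogeneous spaces of de Branges (1968); see also Holt and Vaaler (1996). The proof uses the known diagonalisation of the fractional Laplacian by Gegenbauer polynomials (see Acosta, Borthagaray, Bruno and Maas (2018)), which we derive in the form needed.

**Lemma 5.1.** *Let $\epsilon>0$ and $\mathcal I=\mathcal I(\Lambda_-,\Lambda_+)$.*

*(i) There is a real $C^\infty$ function $b$, supported in $[-\Lambda_-,\Lambda_+]$, such that $\int b=1$, $\int\lambda^jb(\lambda)\,d\lambda=0$ for $2\le j\le l+1$, and $\|\varphi_b\|^2\le\mathcal I+\epsilon$.*

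*(ii) There is a real Schwartz function $\mu$, equal on $[-\Lambda_-,\Lambda_+]$ to a polynomial of degree at most $l+1$, such that $\mu(0)=1$, $\mu'(0)=0$, $\int\lambda^j\mu(\lambda)\,d\lambda=0$ for $0\le j<q$, and*
$$\Big|\int|\varphi_\mu(w)|^2|w|^{2-2\beta}dw-\frac{4\pi^2}{\mathcal I}\Big|\le\epsilon .$$

Let $\mathcal S_+$ be the space of real $C^\infty$ functions on $[0,\infty)$ that decrease rapidly with all their derivatives, with the usual seminorms. With $J_\nu$ denoting the Bessel function, put
$$Ha(y)=\int_0^\infty a(\lambda)J_0(2\sqrt{\lambda y})\,d\lambda .$$
Call a function $a$ on $\mathbb R$ *piecewise Schwartz* if the functions $a^\pm(y)=a(\pm y)$, $y>0$, extend to members of $\mathcal S_+$. For such $a$, write $[a]=a(0+)-a(0-)$, and define $\mathcal Ha$ by $(\mathcal Ha)^\pm=\pm Ha^\pm$. The next lemma collects classical properties of this Hankel transform.

**Lemma 5.2.** *The map $H$ is an involution of $\mathcal S_+$, and*
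$$(Ha)^{(j)}(0)=\frac{(-1)^j}{j!}\int_0^\infty\lambda^ja(\lambda)\,d\lambda. \tag{5.3}$$
*For piecewise Schwartz $a$, we have $\mathcal H\mathcal Ha=a$ and*
$$\varphi_{\mathcal Ha}(t)=\frac it\,\varphi_a\Big(-\frac1t\Big),\qquad [(\mathcal Ha)^{(j)}]=\frac{(-1)^j}{j!}\int_{\mathbb R}\lambda^ja(\lambda)\,d\lambda. \tag{5.4}$$

The last two lemmas pass from the half-line to a disc. In both, $R,\Lambda\in(0,\infty)$ are fixed and $h\to0$. The two exponents are opposite, which is why the upper and lower bounds meet.

**Lemma 5.3.** *Let $a\in\mathcal S_+$, and suppose that $Ha$ is a polynomial of degree at most $l$ on $[0,\Lambda]$. For small $h$ there are $a_h\in\mathcal S_+$, supported in $[0,R/h]$, with $a_h\to a$ in $\mathcal S_+$ and $a_h^{(j)}(0)=a^{(j)}(0)$ for $j\le q$, such that*
$$\Big|\int_0^\infty a_h(y)g(hy)\,dy-\sum_{j=0}^l\frac{h^jg^{(j)}(0)}{j!}\int_0^\infty y^ja(y)\,dy\Big|\le CM\exp\Big(-\frac\pi2\sqrt{\Lambda R/h}\Big)$$
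*for every $g$ holomorphic and bounded by $M$ in $|z|<R$.*

**Lemma 5.4.** *Let $a\in\mathcal S_+$, suppose that $Ha$ is supported in $[0,\Lambda]$, and let $\kappa_h\to0$ be real. For small $h$ there are $a_h\in\mathcal S_+$, supported in $[0,R/h]$, with $a_h\to a$ in $\mathcal S_+$, such that*

*(i) $a_h$ and $a$ have the same moments of orders $0,\dots,q$;*

*(ii) $a_h^{(j)}(0)=a^{(j)}(0)$ for $j<l$, and $a_h^{(l)}(0)=a^{(l)}(0)+\kappa_h$;*

*(iii) $x\mapsto a_h(x/h)$ extends from $[0,R)$ to a holomorphic function in $|z|<R$, bounded by $C\exp\big(\frac\pi2\sqrt{\Lambda R/h}\big)$.*

### 5.2 Proofs of the theorems and the corollary

**Proof of Theorem 4.1.** Suppose first that $R_-<\infty$, and fix $\epsilon>0$. All remainder terms are uniform in $f\in\mathcal F$.

*The kernel.* Take $\mu$ from Lemma 5.1(ii) with $\Lambda_\pm=1/(\pi^2R_\pm)$, and put $\Psi=-\mathcal H\mu'$. The moments of $\mu'$ of orders $0,\dots,q$ vanish, so $\Psi\in C^q(\mathbb R)$ by (5.4). By (5.3), $\Psi(0)=\mu(0)=1$. The function $\mathcal H\Psi=-\mu'$ is smooth and vanishes at 0, so the same formulas give
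$$\int_{\mathbb R}y^j\Psi(y)\,dy=0\quad(j\ge0),\qquad\int_0^\infty\Psi=\int_{-\infty}^0\Psi=0. \tag{5.5}$$
Moreover $\varphi_\Psi(t)=t^{-2}\varphi_\mu(-1/t)$, and therefore
$$N_\epsilon:=\int|t|^{2\beta}|\varphi_\Psi(t)|^2dt\quad\text{satisfies}\quad|N_\epsilon-4\pi^2/\mathcal I_0|\le\epsilon. \tag{5.6}$$

Apply Lemma 5.3 to $\Psi^\pm$ with $(R_\pm,\Lambda_\pm)$, and let $\Psi_h$ have the resulting functions as its halves $\Psi_h^\pm$. Then $\Psi_h\in C^q(\mathbb R)$ and $\Psi_h(0)=1$. Its derivatives up to order $q$ converge in $L_1$ to those of $\Psi$. Hence
$$\varphi_{\Psi_h}\to\varphi_\Psi\ \text{ pointwise},\qquad|\varphi_{\Psi_h}(t)|\le C(1+|t|)^{-q}. \tag{5.7}$$

*The bias.* We have $\frac\pi2\sqrt{\Lambda_\pm R_\pm/h}=\frac12\ln n$. Lemma 5.3 therefore gives
$$\frac{S(\tau)}h=\sum_{j=0}^l\frac{h^j}{j!}\Big\{g_+^{(j)}(0)\int_0^\infty y^j\Psi(y)\,dy+g_-^{(j)}(0)\int_{-\infty}^0y^j\Psi(y)\,dy\Big\}+O(n^{-1/2}).$$
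Every term of the sum vanishes, by (5.5) and Definition 1(ii). Thus $S(\tau)=O(hn^{-1/2})=o(v_n)$.

*The slope.* Write $f=g_-(0)+d\,\mathbf 1_{[\tau,\infty)}+r$. Definition 1(iii) and the bound on $f$ give $|r(u)|\le C|u-\tau|$ on $\mathbb R$. For $|x-\tau|\le3h^2$ it follows that
$$S'(x)=d\,\psi(\tau-x)-\int\psi'(u-x)r(u)\,du=d+O(h). \tag{5.8}$$

*The variance.* The function $y\mapsto h^\beta\psi_Z(hy)$ has Fourier transform $h^\beta\varphi_{\Psi_h}(t)/\varphi_Z(-t/h)$. By (A1), (5.1), (5.7) and dominated convergence, it converges in $L_2$ to a function of squared norm $N_\epsilon/(2\pi|c_Z|^2)$. The same bounds give $\|\psi_Z\|_\infty\le Ch^{-\beta}$.

The densities $f_Y$ are bounded by $M$ and equicontinuous, since $f\le M$ and $f_Z\in L_1$. Hence
$$v_n^{-2}\operatorname{Var}\widehat S(\tau)=\int\{h^\beta\psi_Z(hy)\}^2f_Y(\tau+hy)\,dy+o(1)=\frac{f_Y(\tau)N_\epsilon}{2\pi|c_Z|^2}+o(1). \tag{5.9}$$

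*Linearisation.* Let $\widehat\varphi_n$ be the empirical characteristic function. Each of $\widehat J$, $\widehat S$ and $\widehat S'$ has the form $\int e^{-itx}A_n(t)\widehat\varphi_n(t)\,dt$, with $A_n$ nonrandom and $\int|A_n|\le(\ln n)^C$ for large $n$. Also $\mathrm E|\widehat\varphi_n(t)-\mathrm E\widehat\varphi_n(t)|^{20}\le Cn^{-10}$. By the inequalities of Minkowski and Markov, there is an event $\Omega_n$ of probability $1-O(n^{-3})$ on which all three functions are uniformly within $n^{-1/3}$ of their means.

For $x\in\mathcal T$,
$$\mathrm E\widehat J(x)=\int K'(u)f(x-h^2u)\,du=d\,K\Big(\frac{x-\tau}{h^2}\Big)+O(h^2).$$
So $|\widetilde\tau-\tau|\le h^2$ on $\Omega_n$ for large $n$. The window in (3.1) then contains $[\tau-h^2,\tau+h^2]$, and $\widehat S'=d+O(h)$ on the window by (5.8). Since $|\widehat S(\tau)|\le2n^{-1/3}$, the function $\widehat S$ has exactly one zero there. The mean value theorem gives
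$$\widehat\tau-\tau=-\{1+O(h)\}\,\widehat S(\tau)/d\qquad\text{on }\Omega_n.$$
Outside $\Omega_n$ we have $|\widehat\tau-\tau|\le C$ and $|\widehat S(\tau)|\le Ch^{-\beta}$. Consequently
$$\mathrm E\Big[\widehat\tau-\tau+\frac{\widehat S(\tau)-S(\tau)}d\Big]^2=o(v_n^2). \tag{5.10}$$

*Conclusion.* Put $V_\epsilon(f)=f_Y(\tau)N_\epsilon/(2\pi d^2|c_Z|^2)$. By (5.9) and (5.10), the normalised risk converges to $V_\epsilon(f)$ uniformly.

The independent summands of $\widehat S(\tau)/v_n$ are bounded by $C(nh)^{-1/2}$. Lindeberg's theorem therefore applies along any sequence in $\mathcal F$ for which $V_\epsilon$ converges. As $V_\epsilon$ is bounded, the Lévy distance between the law of $(\widehat\tau-\tau)/v_n$ and $N(0;V_\epsilon(f))$ tends to zero uniformly.

By (5.2) and (5.6), $\sup_{\mathcal F}|V_\epsilon-V|\le C\epsilon$. Letting $\epsilon=\epsilon_n$ decrease to zero sufficiently slowly proves the theorem.

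If $R_-=\infty$, then $\mathcal F$ is contained in each class with finite $R_-$. As $R_-\to\infty$, (4.2) converges to its boundary value uniformly on $\mathcal F$. It suffices to let the radius used in the construction grow slowly as well. $\square$

**Proof of Theorem 4.2.** In this proof $g_\pm$, $d$ and $f_Y$ refer to $f_0$. We may take $\tau(f_0)=0$. We may also assume $f_Y(0)>0$, since otherwise there is nothing to prove. Fix $\epsilon>0$.

For each finite radius choose $R_\pm'>R_\pm$ such that $f_0$ belongs to the class with radii larger than $R_\pm'$, and $g_\pm>0$ on the closed interval between $0$ and $\pm R_\pm'$. Then choose $0<\Lambda_\pm<1/(\pi^2R'_\pm)$, and put $Q=[-R_-',R_+']$. In the boundary case take instead $\Lambda_-=0$ and $Q=[0,R_+']$. These choices can be made so that $\mathcal I(\Lambda_-,\Lambda_+)\le\mathcal I_0+\epsilon$.

*A piecewise analytic substitute for a point mass.* Take $b$ from Lemma 5.1(i), and put
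$$a(\lambda)=\mathbf 1_{[0,\infty)}(\lambda)-\int_{-\infty}^\lambda b,\qquad\Delta=\mathcal Ha .$$
The function $a$ is supported in $[-\Lambda_-,\Lambda_+]$. It satisfies $-iw\varphi_a(w)=1-\varphi_b(w)$ and $(j+1)\int\lambda^ja=\int\lambda^{j+1}b$. By (5.4),
$$\varphi_\Delta(t)=1-\varphi_b(-1/t),\qquad[\Delta^{(j)}]=0\quad(1\le j\le l). \tag{5.11}$$
Since $\varphi_b$ decreases rapidly, $\int\Delta=1$ and all higher moments of $\Delta$ vanish.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 near $Q\cap[-R_-,R_+]$ and such that $f_1=\chi f_0$ is supported in $Q$. Then $f_1$ is smooth except at 0. Primes on $f_1$ denote pointwise derivatives.

Apply Lemma 5.4 to $\Delta^\pm$ with $(R_\pm',\Lambda_\pm)$. On the right use $\kappa_h=-h^{l+1}[f_1^{(l+1)}]/d$, and on the left use $\kappa_h=0$. In the boundary case $\Delta^-=0$, and we leave this half equal to zero. Call the resulting function $\Delta_h$. It has integral 1, and its moments of orders $1,\dots,q$ vanish.

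Put $D(x)=h^{-1}\Delta_h(x/h)$ and $p=f_1'+dD$. Then $\int p=-d+d=0$. By (5.11) and the choice of $\kappa_h$, we also have $[p^{(j)}]=0$ for $1\le j\le l$.

*The submodel.* For $|\theta|\le\theta_n=v_n\ln n$, define
$$f_\theta(x)=f_0(x)-f_1(x)+(f_1+\theta p)(x-\theta).$$
We check that $f_\theta\in\mathcal F_\eta(f_0)$, with $\tau(f_\theta)=\theta$, for large $n$.

The function $f_\theta$ has integral 1, and its jump at $\theta$ is $d+O(\theta_n/h)$. Its analytic pieces are $g_\pm+\theta(g_\pm'+dD_\pm)$, where $D_\pm$ are the holomorphic extensions of the two sides of $D$. Their derivatives of orders $1,\dots,l$ agree at 0. Since $\frac\pi2\sqrt{\Lambda_\pm R_\pm'}<\frac12$ on each side with finite radius, Lemma 5.4(iii) gives $|D_\pm|\le Ch^{-1}n^{1/2-c}$. So the pieces differ from $g_\pm$ by $o(1)$ on $|z|<R_\pm$. In the boundary case the left piece stays zero.

Outside the interval between $0$ and $\theta$, the difference $f_\theta-f_0$ and its derivative are $O(\theta_n/h^2)$. There the difference is nonzero only where $f_0\ge c$. Inside that interval $f_\theta(x)=f_0(x-\theta)+\theta p(x-\theta)$. The last term obeys the same bounds, and it vanishes where $f_0(x-\theta)$ does. Since $f_0$ is inner, it follows that $0\le f_\theta\le M$ and that Definition 1(iii) holds. Finally, $\|f_\theta-f_0\|_1=O(\theta_n)$.

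*The score.* Let $f_{Y,\theta}=f_\theta*f_Z$. For each $y$ this is absolutely continuous in $\theta$, because $f_1$ and $p$ have bounded variation. Its derivative is
$$\dot f_{Y,\theta}(y)=(\varrho_\theta*f_Z)(y-\theta),\qquad\varrho_\theta=d\,(D-\delta_0)-\theta\,\partial p .$$
Here $\delta_0$ is the unit mass at 0, and $\partial p$ is the distributional derivative of $p$. The latter is a signed measure on $Q$ of total variation $O(1/h)$. The measure $\varrho_\theta$ has mass zero, so $\int\dot f_{Y,\theta}=0$.

We now evaluate $I_n(\theta)=\int\dot f_{Y,\theta}^2/f_{Y,\theta}$, with $0/0=0$, uniformly in $|\theta|\le\theta_n$.

*Information near $Q$.* By (A2) and Gronwall's inequality, $f_Z$ is either positive or identically zero on each of $(-\infty,0)$ and $(0,\infty)$. It therefore charges every neighbourhood of 0, and $f_Y>0$ on $Q\setminus\{0\}$. Since $f_Y$ is continuous and $f_Y(0)>0$, we have $f_Y\ge c$ on a bounded open interval $Q'\supset Q$. Also
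$$\|f_{Y,\theta}-f_Y\|_\infty\le\|f_\theta-f_0\|_2\|f_Z\|_2\to0 .$$

The function $s\mapsto h^{1-\beta}\{(D-\delta_0)*f_Z\}(hs)$ has Fourier transform $\{\varphi_{\Delta_h}(t)-1\}h^{-\beta}\varphi_Z(t/h)$. By the moment conditions and (5.1), this is bounded by $C\min(1,|t|^q)|t|^{-\beta}$, which is square integrable. By (A1) and (5.11), the function therefore converges in $L_2$ to a limit of squared norm
$$\frac{|c_Z|^2}{2\pi}\int|\varphi_b(-1/t)|^2|t|^{-2\beta}dt=\frac{|c_Z|^2}{2\pi}\|\varphi_b\|^2 .$$
The remaining term satisfies $\|\theta\,\partial p*f_Z\|_2=O(\theta_n/h)$, which is smaller than any power of $h$. Substituting $y=\theta+hs$, we obtain
$$\int_{Q'}\frac{\dot f_{Y,\theta}^2}{f_{Y,\theta}}=h^{2\beta-1}\Big\{\frac{d^2|c_Z|^2\|\varphi_b\|^2}{2\pi f_Y(0)}+o(1)\Big\}. \tag{5.12}$$

*Information away from $Q$.* Let $y\notin Q'$ and $x\in Q$. The points $y$, $y-x$ and $y-\theta-x$ lie on the same side of 0. They are bounded away from 0 and within a bounded distance of each other. By (A2), $f_Z(y-x)\ge cf_Z(y)$, and $|f_Z^{(j)}(y-\theta-x)|\le Cf_Z(y)$ for $0\le j\le q$.

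The first bound gives $f_{Y,\theta}(y)\ge cf_Z(y)$. The second, with Taylor's formula and the vanishing moments of $D-\delta_0$, gives
$$|\dot f_{Y,\theta}(y)|\le C(h^q+\theta_n/h)f_Z(y).$$
So the complement of $Q'$ contributes $O(h^{2q})=o(h^{2\beta-1})$ to $I_n(\theta)$.

*Conclusion.* The van Trees inequality (Gill and Levit (1995)) bounds the Bayes quadratic risk from below by the reciprocal of the mean Fisher information of the sample plus the information of the prior. The prior $\theta_n^{-1}\cos^2\{\pi\theta/(2\theta_n)\}$ on $[-\theta_n,\theta_n]$ has information $\pi^2/\theta_n^2$. Hence
$$\mathcal R_n(\mathcal F_\eta(f_0))\ge\Big\{n\sup_{|\theta|\le\theta_n}I_n(\theta)+\pi^2/\theta_n^2\Big\}^{-1}.$$
We have $nh^{2\beta-1}=v_n^{-2}$, $v_n/\theta_n\to0$ and $\|\varphi_b\|^2\le\mathcal I_0+2\epsilon$. By (5.12), the lower limit in the theorem is at least $2\pi f_Y(0)/\{d^2|c_Z|^2(\mathcal I_0+2\epsilon)\}$. Let $\epsilon\to0$ and use (5.2). $\square$

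**Proof of Corollary 4.1.** On $\mathcal F_\eta(f_0)$ we have $\|(f-f_0)*f_Z\|_\infty\le(M\eta)^{1/2}\|f_Z\|_2$. So $V(f)\to V(f_0)$ uniformly on this set as $\eta\to0$. Also $V$ is bounded on $\mathcal F$. Both claims now follow from the two theorems. $\square$

### 5.3 Proofs of the intermediate results

**Proof of Lemma 5.1.** Let $F_j(w)=i^jw^{-\alpha}J_{j+\alpha}(w)$. This entire function has the parity of $j$ and is $O(w^j)$ at 0. We use three classical facts (Watson (1944), §§3.32, 11.5 and 13.41). First, $F_j$ is the Fourier transform of a real multiple of $(1-x^2)^{\alpha-1/2}C_j(x)\mathbf 1\{|x|<1\}$. The other two are
$$e^{ixw}=2^\alpha\Gamma(\alpha)\sum_{j\ge0}(j+\alpha)C_j(x)F_j(w),\qquad\langle F_j,F_k\rangle=\frac{\mathbf 1\{j=k\}}{j+\alpha}. \tag{5.13}$$

Put $\sigma=(\Lambda_-+\Lambda_+)/2$ and $x=(\Lambda_--\Lambda_+)/(2\sigma)$. For real $\gamma$ define
$$F^\gamma(w)=e^{-ix\sigma w}\,2^\alpha\Gamma(\alpha)\sum_{j=0}^{l+1}(j+\alpha)\{C_j(x)+\gamma C_j'(x)\}F_j(\sigma w).$$
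This is the Fourier transform of a real integrable function $b^\gamma$ supported in $[-\Lambda_-,\Lambda_+]$.

The expansion in (5.13) and its derivative in $x$ give $F^\gamma(w)=1+i\gamma\sigma w+O(w^{l+2})$. So the moments of $b^\gamma$ of orders $0,\dots,l+1$ are $1,\gamma\sigma,0,\dots,0$. By orthogonality and (4.1), $\min_\gamma\|F^\gamma\|^2=\mathcal I$. Denote the minimiser by $F^*=\varphi_{b^*}$. Minimality implies $\langle F^\gamma,F^*\rangle=\mathcal I$ for all $\gamma$.

Let $\zeta\in C_c^\infty(0,1)$ be real, with integral 1 and vanishing moments of orders $1,\dots,l+1$. Put $\zeta_\eta=\eta^{-1}\zeta(\cdot/\eta)$.

*Part (i).* The function $b^**\zeta_\eta$ has the required moments and is supported in $[-\Lambda_-,\Lambda_++\eta]$. Its transform tends to $F^*$ in norm as $\eta\to0$. Since $\mathcal I$ is continuous, it suffices to start from a slightly smaller $\Lambda_+$.

*Part (ii).* Let $W(w)=\overline{F^*(w)}\,|w|^{2\beta-2}/\mathcal I$. This function is locally integrable and grows at most polynomially, and $\int|W|^2|w|^{2-2\beta}dw=1/\mathcal I$. We claim that the distribution $\varphi_W$ equals a polynomial $\Pi$ of degree at most $l+1$ on $(-\Lambda_-,\Lambda_+)$.

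By translation and scaling, it suffices to show that the transform of $F_j(w)|w|^{2\alpha-1}$ is a polynomial of degree at most $j$ on $(-1,1)$. Multiplying this function by $w^{j+1}$ gives $i^jU(w)$, where
$$U(w)=\operatorname{sgn}(w)\,|w|^\nu J_\nu(|w|),\qquad\nu=j+\alpha>0 .$$
Bessel's equation gives $(wU')'-2\nu U'+wU=0$ for $w\neq0$. This also holds in the sense of distributions, since $U$ and $wU'$ are locally absolutely continuous. Taking transforms, we find
$$(1-\lambda^2)\varphi_U'=(2\nu+1)\lambda\varphi_U .$$
On $(-1,1)$ the solutions are multiples of the even function $(1-\lambda^2)^{-\nu-1/2}$. But $\varphi_U$ is odd, so it vanishes there. This proves the claim.

For $b\in C_c^\infty(-\Lambda_-,\Lambda_+)$ we thus have $\int\Pi b=\langle\varphi_b,F^*\rangle/\mathcal I$. This extends to $b=b^\gamma$: contract $b^\gamma$ slightly about the midpoint of the interval and then mollify it. The approximations converge in $L_1$, and their transforms converge in $\|\cdot\|$. Hence $\Pi(0)+\gamma\sigma\Pi'(0)=1$ for all $\gamma$, so $\Pi(0)=1$ and $\Pi'(0)=0$.

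It remains to regularise $\varphi_W$. Carry out the construction on a slightly larger interval, whose interior contains $L=[-\Lambda_-,\Lambda_+]$. For small $\eta$, the function $W_1(w)=W(w)\varphi_\zeta(\eta w)$ is close to $W$ in $L_2(|w|^{2-2\beta}dw)$. By the moment conditions on $\zeta$, we still have $\varphi_{W_1}=\Pi$ on $L$.

Split $W_1=W_2+W_3$ with an even smooth cut-off, so that $W_2$ vanishes near 0 and $W_3$ is supported in $[-\delta,\delta]$. Then $\varphi_{W_2}$ is a real Schwartz function with all moments zero, and its Fourier transform is $2\pi W_2(-w)$. As $\delta\to0$, $\varphi_{W_3}$ and each of its derivatives tend uniformly to zero.

Fix $\chi_1\in C_c^\infty$ equal to 1 on $L$. Fix also $\pi_0,\dots,\pi_{q-1}\in C_c^\infty(\mathbb R\setminus L)$ with $\int\lambda^k\pi_j=\mathbf 1\{j=k\}$ for $k<q$. Put
$$e=\chi_1\varphi_{W_3}-\sum_{j<q}\pi_j\int\lambda^j\chi_1\varphi_{W_3}\,d\lambda,\qquad\mu=\varphi_{W_2}+e .$$
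Then $\mu=\Pi$ on $L$, and its moments of order less than $q$ vanish. Finally $|\varphi_e(w)|\le o(1)\min(|w|^q,w^{-2})$ as $\delta\to0$. So the integral in (ii) can be made arbitrarily close to $4\pi^2/\mathcal I$. $\square$

**Proof of Lemma 5.2.** The function $E(z)=J_0(2\sqrt z)=\sum_j(-z)^j/(j!)^2$ has bounded derivatives of all orders on $[0,\infty)$. Hence so does $Ha$, and (5.3) holds.

Since $(zE')'=-E$, integration by parts gives $yHa(y)=-H\{(\lambda a')'\}(y)$. By iteration, $Ha$ decreases rapidly. Its derivatives do too, by Landau's interpolation inequality on half-lines.

For $\operatorname{Re}s>0$, termwise integration gives $\int_0^\infty e^{-sy}E(\lambda y)\,dy=s^{-1}e^{-\lambda/s}$. Thus
$$\int_0^\infty e^{-sy}Ha(y)\,dy=\frac1s\int_0^\infty e^{-\lambda/s}a(\lambda)\,d\lambda .$$
Applying this twice gives $HHa=a$. Letting $s\to\mp it$ for the halves $a^\pm$ gives the first formula in (5.4). The second follows from (5.3). $\square$

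**Proofs of Lemmas 5.3 and 5.4.** Both proofs use the following two devices.

*A change of variable.* The map $z=R\tanh^2u$ sends the strip $|\operatorname{Im}u|<\pi/4$ onto the disc $|z|<R$. The function $\xi(z)=Ru^2$ is well defined and holomorphic in the disc. It satisfies $\xi(z)=z+O(z^2)$, $\xi(x)\ge x$ on $[0,R)$, and $\xi'(z)=u\cosh^3u/\sinh u$. For $a\in\mathcal S_+$ put
$$T_ha(y)=a\big(\xi(hy)/h\big)\,\xi'(hy)\,e^{-\xi(hy)}\qquad(0\le y<R/h),$$
and $T_ha(y)=0$ for $y\ge R/h$. On $[0,R/h)$,
$$(T_ha)^{(k)}(y)=\sum_{j\le k}h^{k-j}a^{(j)}\big(\xi(hy)/h\big)\,\omega_{jk}(hy).$$
Here $\omega_{jk}$ is $e^{-\xi}$ times a polynomial in the derivatives of $\xi$, and $\omega_{kk}(0)=1$.

The derivatives of $\xi$ grow at most exponentially in $u$, while $e^{-\xi}=e^{-Ru^2}$. So each $\omega_{jk}$ is bounded on $[0,R)$ and tends to 0 at $R$, and $T_ha$ is smooth. Since $\xi(hy)/h\ge y$, its derivatives decrease rapidly, uniformly in $h\le1$. They also converge locally uniformly to those of $a$. Hence $T_ha\to a$ in $\mathcal S_+$.

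*Exact constraints.* Let $L_h$ and $L_0$ be linear maps from a real vector space $\mathcal V$ to $\mathbb R^N$. Suppose that $L_h\to L_0$ pointwise, that $L_0$ is onto, and that $c_h\to L_0a$. Choose $e_1,\dots,e_N\in\mathcal V$ that $L_0$ maps to the standard basis. The matrix $(L_he_1,\dots,L_he_N)$ tends to the identity. So for small $h$ there are coefficients $\epsilon_{i,h}\to0$ such that
$$a^{(h)}=a+\sum_i\epsilon_{i,h}e_i\quad\text{satisfies}\quad L_ha^{(h)}=c_h .$$
In both lemmas we take $a_h=T_ha^{(h)}$. Then $a_h\to a$ in $\mathcal S_+$. Bounds proved for each fixed member of $\mathcal V$ carry over to $a^{(h)}$ by linearity.

*Lemma 5.3.* Let $\mathcal V$ be the space of functions satisfying the hypothesis. For $a\in\mathcal V$ put $m_j=\int_0^\infty y^ja(y)\,dy$ and $A(s)=\int_0^\infty a(y)\cos(s\sqrt y)\,dy$. Sonine's formula $\int_0^{\pi/2}J_0(z\sin\vartheta)\sin\vartheta\,d\vartheta=z^{-1}\sin z$ gives
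$$\int_0^sA=s\int_0^{\pi/2}Ha\big(\tfrac14s^2\sin^2\vartheta\big)\sin\vartheta\,d\vartheta .$$
So on $[0,2\sqrt\Lambda]$ the bounded function $A$ is a polynomial of degree at most $2l$. It therefore equals its Taylor polynomial $\sum_{j\le l}m_j(-s^2)^j/(2j)!$ there.

The function $\tilde g(u)=g(R\tanh^2u)e^{-Ru^2}$ is even and holomorphic in the strip. Shifting the contour gives $|\varphi_{\tilde g}(s)|\le CMe^{-\pi|s|/4}$. By substitution and Fourier inversion,
$$\int_0^\infty T_ha(y)g(hy)\,dy=\int_0^\infty a(y)\,\tilde g\big(\sqrt{hy/R}\big)\,dy=\frac1\pi\int_0^\infty\varphi_{\tilde g}(s)A\big(s\sqrt{h/R}\big)\,ds .$$
Replace $A$ by its Taylor polynomial. This changes the integrand only for $s>s_0=2\sqrt{\Lambda R/h}$. The error is at most
$$CM\int_{s_0}^\infty(s/s_0)^{2l}e^{-\pi s/4}ds\le CMe^{-\pi s_0/4},$$
which is the bound in the lemma.

The resulting main term is $\sum_{j\le l}m_j(h/R)^j\tilde g^{(2j)}(0)/(2j)!$. We can write
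$$\frac{\tilde g^{(2j)}(0)}{R^j(2j)!}=\sum_{i\le j}\gamma_{ij}\frac{g^{(i)}(0)}{i!},$$
where the real numbers $\gamma_{ij}$ depend only on $R$, and $\gamma_{jj}=1$. The main term therefore equals
$$\sum_{i\le l}m_{i,h}\frac{h^ig^{(i)}(0)}{i!},\qquad\text{where }m_{i,h}=\sum_{j=i}^l\gamma_{ij}h^{j-i}m_j\to m_i .$$

Let $L_ha$ list the numbers $(T_ha)^{(j)}(0)$, $j\le q$, and $m_{i,h}$, $i\le l$. Its limit $L_0a$ lists the $a^{(j)}(0)$ and the $m_i$. By Lemma 5.2, these are nonzero multiples of the moments of $Ha$ up to order $q$ and of its derivatives at 0 up to order $l$. The derivatives can be prescribed through the polynomial on $[0,\Lambda]$, and then the moments through the values on $(\Lambda,\infty)$. So $L_0$ is onto, and we take $c_h=L_0a$.

*Lemma 5.4.* Now let $\mathcal V$ consist of the $a\in\mathcal S_+$ with $Ha$ supported in $[0,\Lambda]$. For such $a$,
$$a\big(\xi(z)/h\big)=\int_0^\Lambda Ha(\lambda)\,J_0\big(2u\sqrt{\lambda R/h}\big)\,d\lambda$$
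is holomorphic in the disc. We have $|J_0(w)|\le e^{|\operatorname{Im}w|}$ and $|\operatorname{Im}u|<\pi/4$. Also $\xi'e^{-\xi}$ is bounded in the disc. So $T_ha$ has property (iii).

Let $L_ha$ list the moments of $T_ha$ up to order $q$ and its derivatives at 0 up to order $l$. A smooth function on $[0,\infty)$ supported in $[0,\Lambda]$ can have any finite set of derivatives at 0 and of moments. By Lemma 5.2, the limit $L_0$ is therefore onto. Take for $c_h$ the values required in (i) and (ii). $\square$

### 5.4 Proof of Proposition 4.1

For $l=0$, the term $j=0$ in (4.1) equals 1, and the term $j=1$ can be made zero.

For $\nu>0$ put $w_j=\frac{2j+\nu}\nu\binom{j+\nu-1}j^2$. Then
$$\sum_{j=0}^Nw_j\{j(j+\nu)\}^i=\frac\nu{\nu+i}\{N(N+\nu+1)\}^i\binom{N+\nu}N^2,\qquad i=0,1,2. \tag{5.14}$$
Indeed, the two sides agree at $N=0$. Their increments in $N$ also agree, because
$$\binom{N+\nu-1}{N}=\frac\nu{N+\nu}\binom{N+\nu}N,\qquad\binom{N+\nu-1}{N-1}=\frac N{N+\nu}\binom{N+\nu}N .$$

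At $x=0$ we have $C_j(0)C_j'(0)=0$ for every $j$, so the minimum is at $\gamma=0$. The odd terms vanish, and $|C_{2j}(0)|=\binom{j+\alpha-1}j$. Formula (5.14) with $\nu=\alpha$, $N=k$ and $i=0$ gives $G_l(0)$.

At $x=-1$ take $\nu=2\alpha$ and $N=l+1$. We have $|C_j(-1)|=\binom{j+\nu-1}j$ and $C_j'(-1)=-C_j(-1)\,j(j+\nu)/(\nu+1)$. Denoting the sums in (5.14) by $\Sigma_i$, we obtain
$$G_l(-1)=\Sigma_0-\frac{\Sigma_1^2}{\Sigma_2}=\frac1{(\nu+1)^2}\binom{N+\nu}N^2 .$$
Since $\nu+1=2\beta$, this is the stated value. $\square$
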